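\documentclass[aps,prl,nofootinbib,amsmath,amssymb,onecolumn]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The Gordon-Haus effect in a dense soliton gas:\\ First-order eigenvalue statistics for white Gaussian input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amplifier noise limits soliton communications by displacing the eigenvalues of the Zakharov-Shabat operator. For an isolated soliton the first-order displacement is Gaussian. For a random signal, whose solitons overlap strongly, its statistics have been estimated numerically. In this paper we ask how the displacement is distributed over the solitons of a complex white Gaussian input. Working to first order in the noise of one amplifier, we prove that the distribution has a limit for long pulses, and we obtain the covariance of the limit law in closed form. This law is never Gaussian: the probability of a displacement larger than $y$ decays as $y^{-4}$. For weak solitons it tends to the law known from complex Ginibre matrices, and for strong ones to the Gaussian of an isolated soliton.
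\end{abstract}

\maketitle

\section{Introduction}

Light in a fiber with anomalous dispersion is described, under suitable assumptions, by the attractive non-linear Schr\"odinger equation \cite{HT},
\begin{equation}
iu_t+u_{xx}+2|u|^2u=0 .
\end{equation}
Zakharov and Shabat \cite{ZS} solved it by means of a non-hermitian operator whose eigenvalues $z=\xi+i\eta$, $\eta>0$, are constants of the motion. Each eigenvalue represents a soliton, with frequency proportional to $\xi$ and amplitude $2\eta$. This makes the eigenvalues natural carriers of information \cite{HN,YK}. They are, however, displaced at every amplifier. If white noise of strength $\sigma^2$ is added to an isolated soliton, the first-order shifts of $\xi$ and $\eta$ are independent Gaussians with
\begin{equation}
\la\delta\xi^2\ra=\frac{\sigma^2\eta}{6},\qquad \la\delta\eta^2\ra=\frac{\sigma^2\eta}{2}. \label{GH}
\end{equation}
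The frequency shift is the origin of the timing jitter discovered by Gordon and Haus \cite{GH}.

For a general pulse, perturbation theory expresses the covariance through integrals of the eigenfunctions \cite{YK,ZC,GA}. These have been evaluated for special shapes, such as the rectangle \cite{MG}, and numerically for pulses of a few solitons \cite{GA}. An efficient signal, on the other hand, resembles noise. Kazakopoulos and Moustakas \cite{KM08} took as input a white Gaussian field of strength $D$, and found the Lyapunov exponent (inverse localization length) and the density of states,
\begin{equation}
\lambda=\eta L,\qquad \rho=\frac{1}{2\pi}\nabla^2\lambda=\frac{4\lambda}{\pi D^2\sinh^2h},\qquad
\mbox{where}\quad h=\frac{2\eta}{D},\quad L=\coth h-\frac1h . \label{dos}
\end{equation}
In \cite{KM12} they used this density to estimate an information rate. They doubted that the second moments of $\delta z$ could be obtained analytically, so they computed them numerically and treated the noise in the Gaussian approximation. Their later analysis, which includes all the scattering data, also evaluates the covariance numerically \cite{KM25}.

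Related questions have been answered for other random operators. For complex Ginibre matrices the mean sensitivity of an eigenvalue was found in \cite{CM} and its distribution in \cite{BD,F18}; the relation with eigenvalue shifts is discussed in \cite{FL}. For hermitian systems with localization, the distribution of level velocities was studied in \cite{F94}, and the law of a typical eigenfunction was obtained in \cite{RV} and, for the white noise Dirac operator, in \cite{DL}. We know of no corresponding result for bright solitons. Their shift contains the denominator $\int\psi_1\psi_2$, which can be arbitrarily small for a normalized eigenfunction $\psi$.

Here we ask \emph{what replaces the Gordon-Haus law for a soliton chosen at random from a long Gaussian pulse}. We answer this to first order in the amplifier noise and in the limit of infinite duration. The mean square shift exceeds that of an isolated soliton by exactly the factor $\eta/\lambda$, and its division between frequency and amplitude is also explicit. The distribution has a power-law tail at every amplitude. For weak solitons it becomes the Ginibre law, although the eigenfunctions are localized.

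The method is to construct a typical eigenfunction by applying a Darboux transformation \cite{MS} to a second white noise. The invariance behind this construction is an analogue on the sphere of the Brownian identities of \cite{MY,OY}. We count eigenvalues by the Kac-Rice method \cite{AW}, and remove exceptional values of $z$ by a variant of Kotani's argument \cite{Kot}. Joining two diffusions to form an eigenfunction is familiar from the hermitian case \cite{RV,DL}.

\section{Soliton Modes}

We write the eigenvalue problem as\footnote{The convention of \cite{KM12} is obtained by replacing $u$ with $i\bar u$, which does not change the statistics. A bar denotes complex conjugation.}
\begin{equation}
\psi'=\begin{pmatrix}-iz&u\\-\bar u&iz\end{pmatrix}\psi,\qquad \psi\in L^2(\mathbb R;\mathbb C^2), \label{zs}
\end{equation}
with $z$ in the upper half plane $\mathbb H$. The input is white noise in the Stratonovich sense: $u\,dx=dW$, where $W$ is a complex Brownian motion with $dW\,d\bar W=D\,dx$ and $dW\,dW=0$. The amplifier adds an independent complex white noise $f$ of strength $\sigma^2$. Throughout, $\delta z=\delta\xi+i\delta\eta$ denotes the usual first-order shift \cite{KM12},
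\begin{equation}
\delta z=\frac{N}{iB},\qquad N=\int(\bar f\psi_1^2+f\psi_2^2)\,dx,\qquad B=2\int\psi_1\psi_2\,dx . \label{shift}
\end{equation}
(We put $\delta z=0$ if $B=0$.) For a given signal it is a centered Gaussian, with
\begin{equation}
\E_f|\delta z|^2=\frac{\sigma^2P}{|B|^2},\quad \E_f\,\delta z^2=-\frac{\sigma^2\tilde P}{B^2},\qquad
P=\int(|\psi_1|^4+|\psi_2|^4),\quad \tilde P=2\int\psi_1^2\psi_2^2 . \label{cond}
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{Let $z_k$ be the eigenvalues in $\mathbb H$, with multiplicity, of the pulse that equals white noise on $[0,T]$ and zero elsewhere. Let $F$ be bounded and continuous, and vanish for $z$ outside a compact subset of $\mathbb H$. Then}
\begin{equation}
\lim_{T\to\infty}\frac1T\,\E\sum_kF(z_k,\delta z_k)=\int_{\mathbb H}d^2z\,\rho\,\la F(z,\delta z)\ra , \label{limit}
\end{equation}
\emph{where $\la\cdot\ra$ is the probability law constructed in (\ref{typical}) below. Under this law the distribution of $\delta z$ does not depend on $\xi$ and has the following properties.}

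\emph{(a) For every $\eta>0$,}
\begin{equation}
\la\delta\xi^2\ra=\frac{\sigma^2\eta}{6}\Big(\frac2L-L\Big),\qquad
\la\delta\eta^2\ra=\frac{\sigma^2\eta}{6}\Big(\frac2L+L\Big),\qquad \la\delta\xi\,\delta\eta\ra=0 . \label{main}
\end{equation}

\emph{(b) For every $\eta>0$, $y^4\,\mathrm{Prob}(|\delta z|>y)$ has a finite positive limit as $y\to\infty$.}

\emph{(c) As $\eta/D\to0$, the variable $\zeta=\delta z/(\sigma\sqrt D)$ converges in law to the distribution with density}
\begin{equation}
\frac{2}{\pi(1+|\zeta|^2)^3}. \label{gin}
\end{equation}

\emph{(d) As $\eta/D\to\infty$, $(\delta\xi,\delta\eta)/(\sigma\sqrt\eta)$ converges in law to a pair of independent centered Gaussians of variances $1/6$ and $1/2$.}

\medskip
In this section we construct $\la\cdot\ra$ from white noise on the whole line. Parts (a)--(d) are proved in the next section, and (\ref{limit}) in the one after it.

\medskip\noindent\emph{Pathwise identities.} We represent a potential by the fundamental matrix $G(x)\in SU(2)$ of (\ref{zs}) at $z=0$, with $G(0)=1$. The vector $G^{-1}\psi$ obeys an ordinary differential equation with coefficient $-izG^{-1}\mathrm{diag}(1,-1)G$. This defines the solutions for all $z$ and every continuous path $G$. Adding a continuous function to the potential adds one more continuous term to the coefficient. Potentials are given the topology of locally uniform convergence of $G$, in which the solutions depend continuously on the data. The identities below are checked by differentiation for smooth $G$ and extend by continuity.\footnote{A diagonal part of $G'G^{-1}$ amounts to an $x$-dependent shift of $\xi$, which affects none of these computations.}

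Let $\chi$ solve the differential equation with potential $v$. Its direction is the point $n=(\nu,s)$ of the unit sphere in $\mathbb C\times\mathbb R$, where
\[
\nu=\frac{2\chi_1\bar\chi_2}{|\chi|^2},\qquad s=\frac{|\chi_1|^2-|\chi_2|^2}{|\chi|^2}.
\]
The Euclidean distance between the directions of $\chi$ and $\phi$ is $2|\det(\chi,\phi)|/(|\chi||\phi|)$. If $\phi$ solves the same equation with $w$ in place of $z$, then
\begin{equation}
(\ln|\chi|)'=\eta s,\qquad \det(\chi,\phi)'=i(w-z)(\chi_1\phi_2+\chi_2\phi_1). \label{lag}
\end{equation}
In particular, a solution that is square integrable on a half line tends to zero there and is unique up to a factor.

The Darboux transformation is
\begin{equation}
u=v+2\eta\nu,\qquad \psi=\frac{(\bar\chi_2,-\bar\chi_1)}{|\chi|^2}. \label{darb}
\end{equation}
The new function $\psi$ solves the equation with potential $u$ at the same $z$, and has direction $-n$. A second application returns $(v,-\chi)$. We normalize $|\chi(0)|=1$ and write
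\[
R=|\psi|^2=|\chi|^{-2},\qquad p=\psi_1\psi_2,\qquad A=\int R^2dx .
\]
For any solution $\phi$ with the same $v$ and $z$ as $\chi$,
\begin{equation}
\Big(\frac{\chi^\dagger\phi}{|\chi|^2}\Big)'=4\eta\det(\chi,\phi)\,p . \label{prim}
\end{equation}
Finally, let $dn$ be the uniform probability measure on the sphere. Since the determinant is conserved, the distance formula shows that the map $n(0)\mapsto n(x)$ has Jacobian
\begin{equation}
dn(x)=R(x)^2\,dn(0). \label{jac}
\end{equation}

\medskip\noindent\emph{The transformation of white noise.} Now let $v\,dx=dW$, with $n(0)$ independent of $v$. For $x\ge0$, It\^o's formula gives
\begin{align}
ds&=[2\eta(1-s^2)-2Ds]\,dx+2\,\mathrm{Re}(\bar\nu\,dW), \label{ds}\\
dp&=-(2D+4\eta s)\,p\,dx+\psi_2^2\,dW-\psi_1^2\,d\bar W . \label{dp}
\end{align}
The negative half line is reduced to the positive one by exchanging the two components and replacing $v(x)$ with $\bar v(-x)$. This reverses the sign of $s$.

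The noise rotates $n$ about two axes, and these rotations together with their commutator span every tangent plane. By H\"ormander's theorem in its quantitative form \cite{KS}, we therefore have:

\smallskip\noindent(H) \emph{The density of $n(1)$ given $n(0)$ is bounded, uniformly in $n(0)$ and in $z$ on compact sets.}

\smallskip
We introduce the probability measures $\pi_\pm=(h/\sinh h)\,e^{\pm hs}dn$, under which $s$ has mean $\pm L$.

\medskip\noindent\textbf{Lemma.} \emph{(i) For every $n(0)$, $x\geq0$ and $\epsilon>0$, both $\E R(x)$ and $\epsilon\,\mathrm{Prob}(\sup_{x'\ge x}R(x')>\epsilon)$ are at most}
\begin{equation}
e^h\Big(1+\frac{h^2}{24}\Big)e^{-cx},\qquad c=\frac{4Dh^2}{24+h^2}. \label{decay}
\end{equation}
\emph{(ii) If $n(0)$ has law $\pi_+$, then $u$ is a white noise of strength $D$ on $x\ge0$, and $x^{-1}\ln|\psi(x)|\to-\lambda$ almost surely.}

\smallskip\noindent\emph{Proof.} Put $g=1+h^2s^2/24$ and $H=Re^{-hs/2}g$. By (\ref{lag}) and (\ref{ds}), the drift of $H$ is
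\[
DRe^{-hs/2}\Big[\frac{h^2}{24}(2-6s^2)-\frac{h^2}{4}(1-s^2)g\Big]\le-\frac{Dh^2}{6}Re^{-hs/2}\le-cH .
\]
Thus $e^{cx}H$ is a positive supermartingale, which gives (i).

For (ii), consider pairs consisting of a potential on $[0,x]$ and a solution up to a factor. Let $\mathsf M$ be the measure on such pairs with white noise potential and independent uniform $n(0)$. The Girsanov density for the bounded drift $2\eta\nu$ is, by (\ref{lag}) and (\ref{ds}),
\[
\mathcal E=\exp\Big(-2h\,\mathrm{Re}\int_0^x\bar\nu\,dW-2h\eta\int_0^x|\nu|^2\Big)=e^{-h(s(x)-s(0))}R(x)^2 .
\]
So (\ref{darb}) carries $\mathcal E\mathsf M$ to $\mathsf M$. Being an involution, it also carries $\mathsf M$ to $\mathcal E\mathsf M$. As it reverses $s(0)$, it carries $e^{hs(0)}\mathsf M$ to $e^{-hs(x)}R(x)^2\mathsf M$. By (\ref{jac}), the last measure, once normalized, describes a white noise together with an independent \emph{final} direction of law $\pi_-$.

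It follows that $u$ is white noise and that the direction of $\chi(x)$ has law $\pi_+$. The diffusion (\ref{ds}) is therefore stationary. It is nondegenerate on $(-1,1)$ and cannot reach the end points, where its scale density $e^{-hs}/(1-s^2)$ is not integrable. Hence it is ergodic, and (\ref{lag}) gives the decay rate $\eta L$. $\square$

\medskip
The lemma has a consequence that we shall use twice.

\smallskip\noindent(C) \emph{For fixed $z$, a white noise almost surely has solutions decaying exponentially at $\pm\infty$. Their directions at the origin are independent, with laws $\pi_\mp$. Conditionally on these directions, the potential and its decaying solution on each half line are obtained by applying (\ref{darb}) to another white noise, starting from the opposite direction.}

\smallskip
From now on $\chi_\pm$ are the decaying solutions for $v$, with $|\chi_\pm(0)|=1$, and $n_\pm=(\nu_\pm,s_\pm)$ are their directions at the origin. Conservation of $\det(\chi,\chi_\pm)$ gives
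\begin{equation}
|\psi(x)|\le\frac{2|\chi_\pm(x)|}{|n(0)-n_\pm|}. \label{dom}
\end{equation}
Hence the representation in (C) is almost surely continuous at any given value of the conditioned directions. Near that value the decaying solutions have a common exponentially decaying majorant.

\medskip\noindent\emph{Counting the eigenvalues.} Let $\E_z$ denote the average over a white noise $v$ on the whole line and an independent \emph{uniform} $n(0)$, with $(u,\psi)$ defined by (\ref{darb}). The uniform law is equivalent to $\pi_\pm$, so $\psi$ decays at the rate $\lambda$ in both directions. Thus $z$ is an eigenvalue of $u$. This construction accounts for all the eigenvalues of white noise.

\medskip\noindent\textbf{Proposition.} \emph{For white noise $u$ on the whole line and measurable $F\ge0$,}
\begin{equation}
\E\sum_{z}F(u,z)=\int_{\mathbb H}d^2z\,\frac{h^2}{\pi\sinh^2h}\,\E_z\big[|B|^2F(u,z)\big], \label{KR}
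\end{equation}
\emph{where the sum is over all eigenvalues of (\ref{zs}) in $\mathbb H$.}

\smallskip\noindent\emph{Proof.} Let $\Omega$ be the random set of $z$ for which the equation with potential $u$ has square integrable solutions on both half lines with initial values of the form $(1,k_\pm(z))$. Join them into a function $\psi^z$, which may jump at the origin, and put $\omega=k_--k_+$. The zeros of $\omega$ are the eigenvalues with $\psi_1(0)\ne0$. With $B(\psi,\phi)=\int(\psi_1\phi_2+\psi_2\phi_1)$, Eq.~(\ref{lag}) gives
\begin{equation}
\omega(w)-\omega(z)=i(w-z)B(\psi^z,\psi^w),\qquad z,w\in\Omega. \label{omega}
\end{equation}
This identity takes the place of analyticity, which is not available. Fix a compact $K\subset\mathbb H$. For a bounded continuous $F(u,z,\psi)$, $\psi\in L^2$, vanishing for $z\notin K$, define
\[
I_\epsilon=\frac1{\pi\epsilon^2}\int_\Omega F(u,z,\psi^z)\,\mathbf 1\{|\omega(z)|<\epsilon\}\,d^2z .
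\]

\emph{Step 1: the mean of $I_\epsilon$.} By (C), the slopes $k_\pm$ are independent, with densities $he^{\mp hs}/[\pi\sinh h\,(1+|k|^2)^2]$. These are bounded and continuous, and on the diagonal $k_+=k_-$ their exponential factors cancel. Using the continuity of the conditional laws, we obtain
\begin{equation}
\lim_{\epsilon\to0}\E I_\epsilon=\int d^2z\,\frac{h^2}{\pi\sinh^2h}\,\E_z\frac{F(u,z,\psi^z)}{|\psi^z(0)|^4}. \label{step1}
\end{equation}

\emph{Step 2: exceptional points are not eigenvalues.} We claim that almost surely every zero of $\omega$ is a density point of a subset of $\Omega$, containing that zero, on which $z\mapsto\psi^z\in L^2$ is continuous.

Condition on $u$ outside $[0,1]$. Let $\Omega_M$ be the compact set of $z\in K$ admitting solutions on $(-\infty,0]$ and $[1,\infty)$ with unit length at the end point and $L^2$ norm at most $M$. Their directions at the end points are Lipschitz on $\Omega_M$, by (\ref{lag}). By the theorems of Lusin and Lebesgue, every point of $\Omega_M$ outside a null set $\mathcal N$ is a density point of a compact set on which the two solutions, taken modulo phases, are continuous in $L^2$.

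Cover $\mathcal N$ by discs with centers in $\Omega_M$ and radii $r_i$, with $\sum r_i^2$ arbitrarily small. The transfer matrix across $[0,1]$ is bounded and Lipschitz in $z\in K$, with deterministic constants. If the $i$th disc contains an eigenvalue in $\Omega_M$, then at its center the direction transported from the left is within $O(r_i)$ of the direction required on the right. By (H), this has conditional probability $O(r_i^2)$. So almost surely $\mathcal N$ contains no eigenvalue. Taking the union over $M$ and over an exhausting sequence of sets $K$ proves the claim.

\emph{Step 3: the limit of $I_\epsilon$.} Suppose $B(\psi^{z_0},\psi^{z_0})=0$ at a zero $z_0$. By Step 2 and (\ref{omega}), $\omega(z)=o(|z-z_0|)$ on a set of density one at $z_0$. Then $I_\epsilon\to\infty$ for any $F=F(z)\ge0$ with $F(z_0)>0$. By Fatou's lemma and (\ref{step1}), almost surely there is no such zero.

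Next, let $F$ vanish unless $\psi$ belongs to a closed ball $\mathcal B\subset L^2$ on which $|B(\psi,\phi)|\ge\delta>0$ for all pairs. The set $\{z\in K\cap\Omega:\psi^z\in\mathcal B\}$ is compact, because $k_\pm$ are bounded on it by (\ref{lag}) and $\mathcal B$ is weakly closed. On this set $|\omega(w)-\omega(z)|\ge\delta|w-z|$. It therefore contains at most one zero, and $|I_\epsilon|\le4\delta^{-2}\sup|F|$. If it contains no zero, $I_\epsilon$ vanishes for small $\epsilon$. If it contains a zero $z_0$, rescaling $z-z_0$ by $\epsilon$ and using Step 2 gives
\[
I_\epsilon\to\frac{F(u,z_0,\psi^{z_0})}{|B(\psi^{z_0},\psi^{z_0})|^2}.
\]
By bounded convergence, the mean of the limit equals (\ref{step1}). The interiors of countably many such balls cover $\{B(\psi,\psi)\ne0\}$, so this equality of measures extends to all measurable $F\geq0$.

Multiplying $F$ by $|B(\psi^z,\psi^z)|^2$ yields (\ref{KR}) for the eigenvalues with $\psi_1(0)\ne0$. The same argument with the components exchanged treats those with $\psi_2(0)\neq0$. The right side gives no weight to $\psi_1(0)=0$, and the proof is complete. $\square$

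\medskip\noindent\emph{The typical soliton.} The measure $|B|^2\,\mathrm{Prob}(dv)\,dn(0)$ in (\ref{KR}) is translation invariant. Indeed, moving the normalization point to $x$ divides $|B|^2$ by $R(x)^2$, which cancels the Jacobian (\ref{jac}). Let $g(x)$ be a quantity that is independent of the normalization of $\psi$ and is obtained from $g(0)$ by translation. Inserting $1=\int R(x)^2dx/A$ and translating by $x$, we get
\begin{equation}
\E_z\big[|B|^2g(0)\big]=\E_z\Big[\frac{|B|^2}{A}\int g\,dx\Big], \label{mt}
\end{equation}
provided the left side converges absolutely.

The denominator $B$ is now explicit. Let $m$ and $m_\pm$ be the slopes (second component over first) of $\chi(0)$ and $\chi_\pm(0)$. Integrating (\ref{prim}) with $\phi=\chi_\pm$ gives
\begin{equation}
4\eta\int_0^{\pm\infty}p\,dx=-\frac{\chi^\dagger\chi_\pm}{\det(\chi,\chi_\pm)}\bigg|_{x=0},\qquad
2\eta B=\frac{m_+-m_-}{\chi_1(0)^2(m_+-m)(m_--m)} . \label{B}
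\end{equation}
In terms of directions,
\begin{equation}
\eta|B|=\frac{\Delta}{j}\le\sum_\pm\frac1{|n(0)-n_\pm|},\qquad \Delta=|n_+-n_-|,\quad j=|n(0)-n_+|\,|n(0)-n_-| . \label{absB}
\end{equation}
In particular $\eta|B|$ is uniformly integrable over all values of $z$ and $D$.

The variable $\tau=|\chi_2(0)|^2$ is uniform on $[0,1]$, and $|m|^2=\tau/(1-\tau)$. Define likewise $\tau_\pm=(1-s_\pm)/2$. From (\ref{B}),
\[
\bar p(0)\cdot4\eta\int_0^{\pm\infty}p\,dx=(1-\tau)\frac{m+|m|^2m_\pm}{m_\pm-m}.
\]
The average over the phase of $m_\pm$ is $\tau-\mathbf 1\{\tau>\tau_\pm\}$, whose integral over $\tau$ is $-s_\pm/2$. Hence $\E_z[2\eta B\bar p(0)]=L$. Taking $g=2p/B$ in (\ref{mt}), for which $\int g=1$, we find $\E_z[|B|^2/A]=\lambda/\eta^2$. Therefore
\begin{equation}
\la F\ra=\frac{\eta^2}{\lambda}\,\E_z\Big[\frac{|B|^2}{A}\,\E_fF\Big] \label{typical}
\end{equation}
is a probability law, and (\ref{KR}) becomes
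\begin{equation}
\E\sum_z\frac{|\psi(0)|^4}{\int|\psi|^4}\,F=\int d^2z\,\rho\,\la F\ra \label{palm}
\end{equation}
with the density $\rho$ of (\ref{dos}). The symmetries $u\to e^{2i\xi x}u$ and $u(x)\to au(ax)$, $a>0$, show that the law of $\delta z/(\sigma\sqrt D)$ depends only on $h$.

\section{Eigenvalue Jitter}

\noindent\emph{The covariance.} The moments (\ref{cond}) are integrals over $x$, so (\ref{mt}) applies to them. In the first one the weight $|B|^2$ cancels the denominator:
\begin{equation}
\la|\delta z|^2\ra=\frac{\sigma^2\eta^2}{\lambda}\int_0^1[\tau^2+(1-\tau)^2]\,d\tau=\frac{2\sigma^2\eta^2}{3\lambda}. \label{tr}
\end{equation}
In the second one a phase remains. With the notation $e(q)=q/\bar q$, Eq.~(\ref{B}) gives
\begin{equation}
\la\delta z^2\ra=-\frac{2\sigma^2\eta^2}{\lambda}\,\E_z[\tau(1-\tau)\Phi],\qquad
\Phi=\frac{e(m_+-m)\,e(m_--m)}{e(m)\,e(m_+-m_-)} . \label{Phi}
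\end{equation}
We first average over the phases of $m_\pm$, which are independent and uniform. For $|q|<1$,
\[
\gamma(q):=e(1-q)=-q+(1-|q|^2)\sum_{k\ge0}\bar q^{\,k}.
\]
Rename $m_\pm$ as $a,b$ with $|a|<|b|$.

If $|a|<|m|<|b|$, put $q_1=a/m$ and $q_2=m/b$. Then $\Phi=\gamma(q_1)\gamma(q_2)\overline{\gamma(q_1q_2)}$. Only terms with the same frequency in all three factors survive, and the average is
\[
-|q_1q_2|^2+(1-|q_1|^2)(1-|q_2|^2)=1-|a/m|^2-|m/b|^2 .
\]
Otherwise put $q_1=a/b$, and $q_2=b/m$ if $|m|>|b|$ or $q_2=m/a$ if $|m|<|a|$. In both cases $\Phi=\overline{e(q_2)}\,\gamma(q_2)\gamma(q_1q_2)\overline{\gamma(q_1)}$. The first factor has frequency $-2$ in the phase of $q_2$, so only the term $-q$ of each $\gamma$ survives. The average is $-|q_1q_2|^2$, that is, $-|a/m|^2$ or $-|m/b|^2$ respectively.

Let $\alpha<\beta$ be the ordered values of $\tau_\pm$. The integral over $\tau$ in (\ref{Phi}) is then
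\[
\int_\alpha^\beta\tau(1-\tau)\,d\tau-\frac{\alpha(1-\alpha)^2}{3}-\frac{(1-\beta)\beta^2}{3}
=\frac{\alpha^2+\beta^2-2\alpha}{6}=\frac{|s_--s_+|}{12}-\frac{2-s_+^2-s_-^2}{24}.
\]
We have $\E(1-s_\pm^2)=2L/h$. The difference $s_--s_+$ has density $(h/2\sinh h)^2(2-|t|)e^{ht}$ on $[-2,2]$, so
\[
\E|s_--s_+|=\frac{h^2\cosh h}{2\sinh^2h}\int_{-1}^1(1-r^2)e^{hr}dr=2L\coth h .
\]
Consequently $\E_z[\tau(1-\tau)\Phi]=L^2/6$, and
\begin{equation}
\la\delta z^2\ra=-\frac{\sigma^2\lambda}{3}. \label{hol}
\end{equation}
Equations (\ref{tr}) and (\ref{hol}) are equivalent to (\ref{main}). This proves (a).

\medskip\noindent\emph{The tail.} Large shifts occur when $n_+$ and $n_-$ nearly coincide, so that $B$ is small. To isolate this singularity, put $S=j^2A$ and $X=\eta j|N|$. By (\ref{absB}) and (\ref{typical}),
\begin{equation}
\mathrm{Prob}(|\delta z|>y)=\frac1\lambda\,\E_z\E_f\Big[\frac{\Delta^2}{S}\,\mathbf 1\{X>y\Delta\}\Big]. \label{tail0}
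\end{equation}
We need a bound on $S$ that is uniform in $n_\pm$. For $\pm x\ge0$, Eq.~(\ref{dom}) gives $(jR)^3\le64|\chi_\pm|^2R^2$. The integral of $R(x)^2$ over $n(0)$ equals one, by (\ref{jac}). Using (C) and (\ref{decay}) for $\chi_\pm$, we obtain
\[
\E_z\big[(jR(x))^3\,\big|\,n_+,n_-\big]\le Ce^{-c|x|},
\]
where constants $C$ depend only on $\eta,D,\sigma$. Since $S=\int(jR)^2dx$, Minkowski's inequality yields $\E_z[S^{3/2}|n_+,n_-]\le C$.

For a given signal, $X$ is the modulus of a centered Gaussian with $\E_fX^2\le\sigma^2\eta^2S$. Markov's inequality with the second and the fifth moments therefore shows that
\begin{equation}
Q(t;n_+,n_-):=\E_z\big[S^{-1}\,\E_f\mathbf 1\{X>t\}\,\big|\,n_+,n_-\big]\le C\min(t^{-2},t^{-5}). \label{Q}
\end{equation}
The representation (C) of $v$ defines this conditional average also for $n_-=n_+$. As $n_-\to n_+$, it makes $v$ and $\chi_\pm$ converge almost surely, and then $\psi$ converges in $L^4$ by (\ref{dom}). Hence $S$ and the covariance of $N$ converge. The limiting $S$ is positive, the limiting $X$ has no atoms, and the quantity averaged in (\ref{Q}) is at most $\sigma^2\eta^2/t^2$. It follows that $Q(t;n_+,n_-)\to Q(t;n_+,n_+)$.

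In polar coordinates about $n_+$ we have exactly $dn_-=\Delta\,d\Delta\,d\varphi/4\pi$. Substituting $\Delta=t/y$ in (\ref{tail0}),
\[
y^4\,\mathrm{Prob}(|\delta z|>y)=\frac{h^2}{\lambda\sinh^2h}\int dn_+\int_0^{2\pi}\frac{d\varphi}{4\pi}\int_0^{2y}e^{h(s_--s_+)}\,Q(t;n_+,n_-)\,t^3dt .
\]
By (\ref{Q}) and dominated convergence, this has the finite limit
\begin{equation}
\frac{h^2}{8\lambda\sinh^2h}\int dn_+\;\E_z\Big[\frac{\E_fX^4}{S}\,\Big|\,n_+,\;n_-=n_+\Big], \label{tailconst}
\end{equation}
which is positive. This proves (b).

\medskip\noindent\emph{Weak solitons.} Take $D=1$, $\xi=0$ and $h\to0$. Equation (\ref{dp}) indicates what happens: $B$ becomes a stochastic integral of the same form as $N$, with the signal noise in place of the amplifier noise. We work under $\E_z$, fix $\chi(0)$, and consider $x=t/h^2\ge0$.

The unit vector $\chi/|\chi|$ is a diffusion on the three-sphere with generator $\mathcal L_0+h\mathcal L_1$, where $\mathcal L_1$ is a fixed smooth vector field. The operator $\mathcal L_0$ is a sum of squares of two generators of $SU(2)$. It is symmetric, preserves the polynomials of each bounded degree, and annihilates only the constants. Every polynomial $\Psi$ of zero spherical mean is therefore $\mathcal L_0$ applied to a polynomial. It\^o's formula and Doob's inequality then give, for fixed $t_0$,
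\begin{equation}
\E\sup_{t\le t_0}\Big|h^2\int_0^{t/h^2}\Psi\,dx\Big|=O(h). \label{avg}
\end{equation}
Define martingales by $dM=2\,\mathrm{Re}(\bar\nu\,dW)$ and $R\,dZ=\psi_2^2\,dW-\psi_1^2\,d\bar W$. With $\hat p=p/R$, their brackets are
\[
dM^2=2(1-s^2)dx,\quad dZ\,d\bar Z=\tfrac12(1+s^2)dx,\quad dZ^2=-2\hat p^2dx,\quad dZ\,dM=-2s\hat p\,dx .
\]
The spherical means of $s^2$, $\hat p^2$ and $s\hat p$ are $1/3$, $0$ and $0$. Continuous martingales whose brackets converge to constant multiples of $t$ converge to Brownian motions (Theorem 7.1.4 of \cite{EK}). Thus $(hM,hZ)$ tends to a pair of \emph{independent} Brownian motions $(M_*,Z_*)$. The first is real with variance $4t/3$, and the second is circular with $\E|Z_*|^2=2t/3$. By (\ref{lag}) and (\ref{ds}),
\[
\ln R=\frac h2\big(s(x)-s(0)\big)-\frac{h^2}2\int_0^x(1-s^2)-\frac h2M\ \longrightarrow\ \ln R_*:=-\frac t3-\frac{M_*}2 .
\]
All these limits hold jointly in law, locally uniformly in $t$. Approximating $R$ by step functions in $t$, we see that the integral in (\ref{avg}) still tends to zero in probability when weighted by $R$ or $R^2$.

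Integration of (\ref{dp}) gives
\[
2h\int_0^\infty p\,dx=hp(0)-2h^2\int_0^\infty Rs\hat p\,dx+\int_0^\infty R\,d(hZ).
\]
On $t\le t_0$ the middle term tends to zero. The last term tends to $\int R_*dZ_*$, since integrand and integrator converge jointly and the integrators are martingales with uniformly bounded brackets (Theorem 2.2 of \cite{KP}).

The range $t>t_0$ is negligible. By (\ref{decay}), both $h^2\int R\,dx$ and $\sup R$ over that range tend to zero in probability as $t_0\to\infty$, uniformly in $h\le1$. So does $h^2\int R^2dx$, which bounds the bracket of the stochastic integral.

The negative half line contributes an independent copy. Since $Z_*$ is independent of $R_*$, we conclude that
\[
(h^2A,\ h^2P,\ h^2\tilde P,\ hB)\ \longrightarrow\ \big(A_*,\ \tfrac23A_*,\ 0,\ (\tfrac23A_*)^{1/2}Y\big),
\]
where $0<A_*<\infty$ and $Y$ is an independent circular Gaussian with $\E|Y|^2=1$.

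Because $\eta^2/\lambda\to3/2$, the weight $\eta^2|B|^2/(\lambda A)$ in (\ref{typical}) tends to $|Y|^2$. The weights and their limit are non-negative with mean one, so the weights are uniformly integrable. Under $\la\cdot\ra$ the limiting variable $|Y|^2$ therefore has density $re^{-r}$. By (\ref{cond}), $\delta z/\sigma$ tends to a conditionally circular Gaussian of variance $|Y|^{-2}$. Its density is
\[
\int_0^\infty\frac r\pi e^{-r|\zeta|^2}\,re^{-r}dr=\frac{2}{\pi(1+|\zeta|^2)^3},
\]
which proves (c). The reciprocal of a variable with density $re^{-r}$ is also the limit of the rescaled squared condition number of a bulk eigenvalue of a complex Ginibre matrix \cite{BD,F18}. This is why we call (\ref{gin}) the Ginibre law.

\medskip\noindent\emph{Strong solitons.} Fix $z$ and let $D\to0$. Under $\E_z$, the potential $v$ tends to zero and $n_\pm\to(0,\mp1)$ in probability. Hence $\psi$ tends locally uniformly to the eigenfunction of an isolated soliton, and by (\ref{B}) the number $B$ tends to the corresponding value.

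For a real $\theta$, let $V=\E_f[\mathrm{Re}(e^{i\theta}\delta z)]^2$, and let $V_0$ be its value according to (\ref{GH}). Since $V$ is the integral of a non-negative function of $\psi(x)$ and $B$, Fatou's lemma shows that the event $\{V<V_0-\epsilon\}$ has vanishing probability under $\E_z$. This event is translation invariant, so (\ref{mt}) gives
\[
\la\mathbf 1\{V<V_0-\epsilon\}\ra=\frac{2\eta^2}{\lambda}\,\E_z\big[p(0)\bar B\,\mathbf 1\{V<V_0-\epsilon\}\big]\to0 ,
\]
by the uniform integrability in (\ref{absB}). On the other hand $\la V\ra\to V_0$, by (\ref{main}). Thus $V\to V_0$ in probability for every $\theta$, which proves (d).

\section{Finite Pulses}

It remains to prove (\ref{limit}). We show that a soliton of the infinite signal survives a distant truncation, and then check by counting that the other eigenvalues of the finite pulse have zero density.

Work under $\E_z$ and set $u$ to zero outside $[-T_-,T_+]$, where $T_-=\theta T$, $T_+=(1-\theta)T$ and $0<\theta<1$. An eigenfunction of the truncated pulse must have vanishing first component at $T_+$ and vanishing second component at $-T_-$. Applying (\ref{prim}) to the pair $(u,\psi)$ shows that
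\[
\phi=\chi+4\eta\,\psi\int_0^x\chi_1\chi_2
\]
is a second solution for $u$, with $\det(\psi,\phi)=1$. Almost surely $|\psi|=e^{-\lambda|x|+o(T)}$ and $1/|\psi|\le|\phi|\le e^{\lambda|x|+o(T)}$, uniformly on $|x|\le T$.

With probability tending to one,
\[
|\phi_1(T_+)|\ge|\phi(T_+)|/T,\qquad |\phi_2(-T_-)|\ge|\phi(-T_-)|/T .
\]
Indeed, each condition excludes a cap of measure $T^{-2}$. On the last unit interval, $u$ is a white noise plus a bounded adapted drift. Girsanov's theorem, the Cauchy-Schwarz inequality and (H) bound the probability of the cap by $O(1/T)$.

The boundary conditions are then met by $\psi+\kappa_\pm\phi$, with $|\kappa_\pm|\le e^{-2\lambda T_\pm+o(T)}$. Let $\psi^w_\pm$ be the solutions at the spectral parameter $w$ that have the same values as these at $\pm T_\pm$. Restrict $w$ to the disc $|w-z|\le r:=e^{-\lambda\min(T_+,T_-)}$. For $0\le x\le x'\le T_+$, the transfer matrix from $x'$ to $x$ at $z$ has norm at most
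\[
|\psi(x)||\phi(x')|+|\phi(x)||\psi(x')|\le e^{\lambda(x'-x)+o(T)} .
\]
In the norm $\sup e^{\lambda x}|\cdot|$, the integral operator in Duhamel's formula for $\psi_+^w$ is thus bounded by $re^{o(T)}$. The left side is treated in the same way. Hence $|\psi^w_\pm-\psi|\le re^{o(T)}$ on the respective intervals.

Now integrate (\ref{lag}) for $\det(\psi,\psi^w_\pm)$, whose values at the end points are $\kappa_\pm=o(r)$. Uniformly in the disc, at $x=0$,
\[
\det(\psi_-^w,\psi_+^w)=\det(\psi,\psi_+^w)-\det(\psi,\psi_-^w)+o(r)=-i(w-z)B+o(r).
\]
The left side is entire in $w$, and $B\ne0$. By Rouch\'e's theorem it has a zero in the disc. This zero is an eigenvalue of the truncated pulse, and its eigenfunction tends to $\psi$ in $L^2$ and $L^4$.

Let $F\ge0$ be as in the theorem and fix $\epsilon>0$. Normalize all eigenfunctions in $L^2$. Call an eigenvalue of a truncated pulse a \emph{partner} of $z$ if two conditions hold:
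\begin{itemize}
\item its eigenfunction, with a suitable phase, is at distance less than $|B(\psi,\psi)|/2$ from $\psi$;
\item the two values of $\E_fF$ differ by less than $\epsilon$.
\end{itemize}
We have shown that a partner exists with probability tending to one under $\E_z$. The same holds under $\la\cdot\ra$, by absolute continuity. Distinct eigenvalues cannot share a partner. Their eigenfunctions satisfy $B(\psi,\tilde\psi)=0$ by (\ref{lag}), so that $\|\psi-\tilde\psi\|$ is at least as large as both $|B(\psi,\psi)|$ and $|B(\tilde\psi,\tilde\psi)|$.

Give each eigenvalue of the infinite signal the weight $\int_0^T|\psi|^4/\int|\psi|^4\le1$, and keep only partners in the sum (\ref{limit}). By stationarity and (\ref{palm}), with $K$ a compact set containing the support of $F$ in $z$,
\[
\frac1T\,\E\sum_kF(z_k,\delta z_k)\ge\int_0^1d\theta\int_Kd^2z\,\rho\,\big\la(F-\epsilon)\,\mathbf 1\{\mbox{a partner exists}\}\big\ra .
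\]
Letting $T\to\infty$ and then $\epsilon\to0$, we find that the lower limit of the left side is at least $\int\rho\la F\ra\,d^2z$.

The opposite inequality follows from the Thouless formula of \cite{KM08}, whose short proof we include. The $z_k$ are the zeros of the entire function $\chi_1(T;z)$, where $\chi$ is the solution for the pulse with $\chi(0)=(1,0)$. We have
\[
\ln|\chi_1(T)|=\eta\int_0^Ts\,dx+\frac12\ln\frac{1+s(T)}2 .
\]
By (H) and the ergodicity of $s$, the mean of this expression divided by $T$ tends to $\lambda$, boundedly on compact sets. Taking the Laplacian gives $T^{-1}\E\sum_k\varphi(z_k)\to\int\rho\varphi\,d^2z$ for smooth $\varphi$ with compact support in $\mathbb H$. Choose $\varphi\ge F$ and apply the lower bound to both $F$ and $\varphi-F$. This proves (\ref{limit}) for $F\geq0$, and hence for all $F$. The proof of the theorem is complete.

\section{Optical Fiber Channel Noise}

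Equation (\ref{tr}) says that, at a given amplitude, the mean square shift is proportional to the localization length $1/\lambda$. The enhancement falls mainly on the frequency, which is the variable responsible for timing jitter. The mean amplitude under (\ref{dos}) corresponds to $h=1$, and there $\la\delta\xi^2\ra$ is about $6.1$ times the Gordon-Haus value. As $\eta\to0$ the variances (\ref{GH}) vanish, whereas both variances in (\ref{main}) tend to $\sigma^2D/2$.

The average over all amplitudes is also explicit. We have $\int\rho\,d\eta=1/2\pi$, and $\rho\la|\delta z|^2\ra=2\sigma^2h^2/(3\pi\sinh^2h)$. The variance per real coordinate is therefore
\begin{equation}
\frac{\int_0^\infty\rho\,\la|\delta z|^2\ra\,d\eta}{2\int_0^\infty\rho\,d\eta}
=\frac{\sigma^2D}{3}\int_0^\infty\frac{h^2\,dh}{\sinh^2h}=\frac{\pi^2}{18}\,\sigma^2D\approx0.548\,\sigma^2D .
\end{equation}
This is the infinite-pulse counterpart of the arithmetic mean of the eigenvalues of the covariance matrix studied in \cite{KM12}. The value $0.41\,\sigma^2D$ fitted there for their geometric mean lies below it, as one would expect.

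The tail matters more for error rates than the variance does. Under (\ref{gin}), a shift exceeds $k$ times its root mean square with probability $(1+k^2)^{-2}$, compared with $e^{-k^2}$ for a circular Gaussian. In the first-order model, a probability of $10^{-9}$ then requires $k\approx178$ instead of $k\approx4.6$.

These conclusions concern the first-order shift (\ref{shift}) at one amplifier, for an input of unlimited bandwidth. The moments and the tail are those of the limit law in (\ref{limit}). At a fixed noise level, perturbation theory is expected to fail for the eigenvalues with the smallest $|B|$, and we have not determined where this cuts off the power law. The constant (\ref{tailconst}) has not been reduced to closed form. Finally, the exact value of the constant $0.41$, and with it the information rate, depends on the correlations between different solitons, which remain to be calculated.

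\end{document}
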